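# Autoregressive Approximations of Unit Root Processes with Nearly Linear Lag Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares autoregressions fitted to vector processes with unit roots at arbitrary frequencies and of arbitrary integer orders. For multiple frequency I(1) processes, Bauer and Wagner (2005) bounded the coefficient errors by \(O_P((\log T/T)^{1/2})\), uniformly over lag lengths of order \(o((T/\log T)^{1/2})\). We show that this bound holds almost surely, for general unit root structures, and for lag lengths up to \(T/(\log T)^{16}\). Their assumption on the innovations is kept and their summability condition is weakened. The rate cannot be improved, and we determine its exact constant. In the same range, estimating the short run dynamics has no first order effect on the coefficients of the integrated regressors, and information criteria admit an exact first order expansion.

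JEL Classification: C13, C32

Keywords: Unit Roots, Polynomial Cointegration, Long Autoregression, Uniform Convergence, Information Criteria

## 1 Introduction

This paper asks how many lags can be included in an autoregression fitted to \(T\) observations of a unit root process without losing accuracy in the individual coefficients. The processes considered have an infinite order autoregressive representation. They may have seasonal roots, higher integration orders and polynomial cointegration, and their transfer functions need not be rational.

For stationary processes the classical answer is Theorem 7.4.5 of Hannan and Deistler (1988). All coefficient errors are \(O((\log T/T)^{1/2})\) almost surely, provided the lag length \(p\) is \(o((T/\log T)^{1/2})\). Jirak (2012) obtains a Gumbel limit for the largest Yule-Walker error when \(p=O(T^\delta)\) with \(\delta<1/2\). Information criteria are analyzed by Shibata (1980), Hannan and Kavalieris (1986) and, under general weak dependence, Jirak and Köstenberger (2024).

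Bauer and Wagner (2005), BW in the following, carry the uniform bound over to multiple frequency I(1), or MFI(1), processes. Their bound holds in probability, and only for lag lengths that are multiples of an observability index. Bauer (2009) gives almost sure bounds for regressions containing MFI(1) regressors. Long autoregressions with higher integration orders at frequency zero are treated by Ing, Sin and Yu (2010, 2012) in the univariate case, and by Li and Bauer (2020) for I(2) systems. Chang and Park (2002) justify the augmented Dickey-Fuller \(t\)-test for \(p=o(T^{1/2})\).

These results stay below \(p=T^{1/2}\). The usual proof bounds the row sums of the error in the sample covariance matrix of the regressors by \(p(\log T/T)^{1/2}\), and needs this quantity to vanish. Spectral norm bounds reach larger \(p\), but they only show that a coefficient error is at most of order about \((p/T)^{1/2}\).

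We extend Theorems 3 and 4 of BW as follows.

1. The bound \((\log T/T)^{1/2}\) holds almost surely up to lag length \(T/(\log T)^{16}\), for arbitrary integration orders and without restriction to multiples of an index. It comes with a linear expansion whose remainder is \(o(T^{-1/2})\).
2. The rate is exact, with an explicit constant.
3. In the same range, the coefficients of the integrated regressors behave as if the short run dynamics were known.
4. The separate upper and lower bounds of BW for information criteria are replaced by one expansion.

The main new tool is Lemma 2. We expand the inverse sample covariance matrix in a Neumann series. In the terms contributing to a given coefficient, the time indices of the innovations satisfy a linear equation. This equation gains a factor of about \(T^{-1/2}\) at every order of the series, even for martingale differences with barely more than four moments.

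Several ingredients are borrowed. Counting index patterns under linear constraints is familiar from random Toeplitz matrices (Bryc, Dembo and Jiang, 2006). Neumann series are used for entrywise perturbation bounds by Eldridge, Belkin and Wang (2018). Iterating Rosenthal's inequality follows Giné, Latała and Zinn (2000). Lemma 3 is related to the inequality of Baxter (1962), and Lemma 4 uses the small ball method as in Simchowitz et al. (2018). The separation of stationary and integrated regressors follows Sims, Stock and Watson (1990) and BW.

Section 2 gives the assumptions and a representation. Section 3 treats the stationary regression, Section 4 states the main results, and Section 5 concludes. Appendix A contains lemmas and Appendix B the proofs.

We write \(\|\cdot\|\) for the Euclidean or spectral norm, \(\|\cdot\|_1\) for the sum of the absolute entries and \(\|\cdot\|_\infty\) for the largest absolute entry. A prime denotes the conjugate transpose, \(L\) the backward shift and \(\mathbb I\) an indicator. For random quantities, \(O\) and \(o\) are meant almost surely. Finally,
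\[
\langle a_t,b_t\rangle:=\frac1{T-p}\sum_{t=p+1}^Ta_tb_t',\qquad Q_T:=\Big(\frac{\log T}T\Big)^{1/2},\qquad H_T:=\Big\lfloor\frac T{(\log T)^{16}}\Big\rfloor .
\]

## 2 Definitions and Assumptions

Let \(d_t\) collect the functions \(t^j\cos\omega t\) and \(t^j\sin\omega t\), \(0\le j\le j_\omega\), for finitely many \(\omega\in[0,\pi]\). Functions that vanish identically are dropped, and \(d_t\) may be empty.

**Assumption 1** *The real \(s\)-dimensional process \(y_t\) equals \(\tilde y_t+\Psi d_t\) for a possibly random matrix \(\Psi\), where*
\[
U(L)\tilde y_t=v_t=c(L)\varepsilon_t,\qquad t\in\mathbb Z .
\]
*Here \(U(z)\) is a real \(s\times s\) matrix polynomial whose determinant has no zeros off the unit circle. The series \(c(z)=\sum_{j\ge0}c_jz^j\) satisfies \(c_0=U_0:=U(0)\), \(\sum_j j\|c_j\|<\infty\) and \(\det c(z)\ne0\) for \(|z|\le1\).*

**Assumption 2** *The process \((\varepsilon_t)\) is strictly stationary and ergodic. With \(\mathcal F_t=\sigma(\varepsilon_u,u\le t)\),*
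\[
\mathbb E(\varepsilon_t|\mathcal F_{t-1})=0,\qquad\mathbb E(\varepsilon_t\varepsilon_t'|\mathcal F_{t-1})=\Sigma>0,\qquad\mathbb E\|\varepsilon_t\|^4\log_+\|\varepsilon_t\|<\infty ,
\]
*where \(\Sigma\) is nonrandom.*

By Wiener's lemma, \(a(z):=c(z)^{-1}=\sum_ja_jz^j\) satisfies \(\sum_jj\|a_j\|<\infty\). The autoregressive representation is \(\Phi(L)\tilde y_t=\varepsilon_t\), where \(\Phi(z):=a(z)U(z)=\sum_j\Phi_jz^j\).

**Remark 1** Assumption 2 is that of BW, and Assumption 1 follows from their Assumptions 1 and 4. In their notation the transfer function is \(k(z)=zC(I-zJ)^{-1}K+c_\bullet(z)\). Take for \(U\) the denominator of a left coprime fraction of the first summand, with \(U_0=I\). Then \(Uk\) has coefficients summable with weight \(j^{3/2}\), and \(\det U(z)=\det(I-zJ)\). For observability index \(m\), the determinant in their Assumption 4 is \(\prod_{\zeta^m=1}\det(Uk)(\zeta z)\). That assumption therefore says that \(Uk\) is nonsingular on the unit circle.

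Multiplying \(U\) and \(c\) on the left by a unimodular polynomial changes neither \(\Phi\) nor the validity of Assumption 1. We may thus take \(U\) to be row reduced (Kailath, 1980, Section 6.3). Its row degrees \(q_1,\dots,q_s\) then add up to \(n:=\deg\det U\), and every polynomial row vector \(g\) satisfies
\[
\deg(gU)=\max_i(\deg g_i+q_i).\tag{1}
\]
Put \(q:=\max(1,q_1,\dots,q_s)\). For \(p\ge q\), let \(V_{t,p}\) collect the variables \(v_{t-k,i}\) with \(1\le k\le p-q_i\) and \(1\le i\le s\).

**Theorem 1** *Under Assumption 1 there are \(n\times s\) polynomials \(R(z)\) and \(G(z)\), with \(\deg R<q\), and a matrix \(J\), such that \(x_t:=R(L)\tilde y_t\) has the following properties.*

*(i) For every \(p\ge q\), the vector \((x_{t-1}',V_{t,p}')'\) is a nonsingular linear transformation of \((\tilde y_{t-1}',\dots,\tilde y_{t-p}')'\).*

*(ii) \(x_t=Jx_{t-1}+G(L)v_t\), and all eigenvalues of \(J\) have modulus one.*

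*(iii) If \(b\ne0\) and \(bJ=\lambda b\), then \(bG(1/\lambda)\neq0\).*

**Proof:** Let \(\mathcal M\) be the space of polynomial row vectors modulo the multiples \(gU\). The Smith form shows that \(\dim\mathcal M=n\). Let \(U_{i\cdot}\) be the rows of \(U\). By (1), the multiples of degree below \(p\) have the basis \(z^kU_{i\cdot}\), \(0\le k<p-q_i\). They thus have codimension \(n\) among all rows of degree below \(p\). Let the rows of \(R\) span a complement for \(p=q\). They form a basis of \(\mathcal M\), and hence span a complement for every \(p\ge q\). This proves (i).

Multiplication by \(\det U(z)\) annihilates \(\mathcal M\), so multiplication by \(z\) has only eigenvalues of modulus one. Let \(J^{-1}\) be its matrix in the basis \(R\). Then \((I-zJ)R=GU\) for a polynomial \(G\), which gives (ii).

If \(bG(1/\lambda)=0\), then \(bG=(1-\lambda z)g\) for a polynomial \(g\). Hence \(bR=gU\), which forces \(b=0\). □

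Since different components of \(v_t\) enter with different numbers of lags, the sub-sampling used by BW is not needed.

From now on \(x_t\) is expressed in complex Jordan coordinates. Thus \(J=\Lambda+N\), where \(\Lambda\) is diagonal and \(N\) has ones just below the diagonal in each Jordan block. Let \(D_T\) be diagonal with entries \(1,T^{-1},T^{-2},\dots\) along each block. Let \(d_{t,T}\) be \(d_t\) with \(t^j\) replaced by \((t/T)^j\). The normalized nonstationary regressor is
\[
z_t:=\big((T^{-1/2}D_Tx_{t-1})',\,d_{t,T}'\big)' .
\]

## 3 Autoregressive Approximations of Stationary Processes

Let \(\Theta_p\) be the population coefficient in the regression of \(U_0^{-1}v_t\) on \(V_{t,p}\), and let \(\hat\Theta_p\) be its least squares estimator from \(t=p+1,\dots,T\). Define
\[
u_{t,p}:=U_0^{-1}v_t-\Theta_pV_{t,p},\qquad\Sigma_p:=\mathbb Eu_{t,p}u_{t,p}',\qquad\Gamma_p:=\mathbb EV_{t,p}V_{t,p}',\qquad S_p:=\langle u_{t,p},V_{t,p}\rangle\Gamma_p^{-1}.
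\]
For \(U=I\) this is the ordinary autoregression of a stationary process.

**Theorem 2** *Under Assumptions 1 and 2, uniformly in \(q\le p\le H_T\),*
\[
\|S_p\|_\infty=O(Q_T),\qquad\|\hat\Theta_p-\Theta_p-S_p\|_\infty=O(Q_T/\log T).
\]

The sample covariance matrix of the regressors can therefore be replaced by \(\Gamma_p\) at a cost of \(o(T^{-1/2})\) in each coefficient, although its dimension is nearly \(T\).

## 4 Autoregressive Approximations of Unit Root Processes

Regress \(y_t\) on \(y_{t-1},\dots,y_{t-p}\) and \(d_t\), for \(t=p+1,\dots,T\). Let \(\hat\Phi_p(z)=I+\sum_{j=1}^p\hat\Phi_{p,j}z^j\) be the fitted autoregressive polynomial. Let \(\hat\Sigma_p\) be the residual covariance matrix, with divisor \(T-p\). Computing these quantities requires no knowledge of \(U\).

By Theorem 1, for \(p\ge q\) this regression is a reparameterization of the regression of \(U_0^{-1}v_t\) on \(V_{t,p}\) and \(z_t\). We denote the coefficient of \(z_t\) in the latter by \(\hat\beta_p\).

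For a matrix \(\Theta\), define the polynomial \(\Theta(z)\) by \(\Theta(L)v_t=\Theta V_{t,p}\). The population approximation of order \(p\) is
\[
\Phi_p(z)=\sum_{j=0}^p\Phi_{p,j}z^j:=\big(U_0^{-1}-\Theta_p(z)\big)U(z).
\]
It has the smallest residual variance among the filters of degree at most \(p\) that have constant term \(I\) and remove the unit roots. This is the centering used by BW.

**Theorem 3** *Let Assumptions 1 and 2 hold.*

*(i) Almost surely,*
\[
\max_{q\le p\le H_T}\ \max_{1\le j\le p}\|\hat\Phi_{p,j}-\Phi_{p,j}\|=O\big((\log T/T)^{1/2}\big).
\]
*Moreover, the coefficients of \(\hat\Phi_p(z)-\Phi_p(z)+S_p(z)U(z)\) are \(O((T\log T)^{-1/2})\), uniformly in the same range.*

*(ii) Let \(p=p_T\le H_T\) satisfy \(\liminf\log p/\log T>0\). For all \(\alpha_1,\alpha_2\in\mathbb R^s\), in probability,*
\[
\frac T{2\log p}\max_{1\le j\le p}\big|\alpha_1'(\hat\Phi_{p,j}-\Phi_{p,j})\alpha_2\big|^2\ \to\ \alpha_1'\Sigma\alpha_1\sum_{j=0}^\infty\alpha_2'\Phi_j'\Sigma^{-1}\Phi_j\alpha_2 .
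\]

*(iii) For every sequence \(p_T\to\infty\) with \(p_T\le H_T\),*
\[
\max_{p_T\le p\le H_T}\big\|\hat\beta_p-\langle\varepsilon_t,z_t\rangle\langle z_t,z_t\rangle^{-1}\big\|=o_P(T^{-1/2}).
\]

Part (ii) shows that the rate in (i) is exact. The range of lag lengths is optimal up to the logarithmic factor, because the estimator is not unique when \(p>T/(s+1)\). Lemma 3 implies \(\sum_j\|\Phi_{p,j}-\Phi_j\|=O(1/p)\). For \(p\ge(T/\log T)^{1/2}\), the first bound in (i) therefore also holds with the true coefficients \(\Phi_j\) as centering.

Part (iii) compares \(\hat\beta_p\) with a regression of fixed dimension whose errors are the true innovations. Being uniform, it covers every data dependent lag length that diverges in probability and is at most \(H_T\). The augmented Dickey-Fuller regression is the case \(s=1\), \(U(z)=1-z\).

We next consider the information criterion and its deterministic counterpart,
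\[
IC(p;C_T):=\log\det\hat\Sigma_p+\frac{ps^2C_T}T,\qquad L_T(p):=\frac{ps^2(C_T-1)}T+\log\frac{\det\Sigma_p}{\det\Sigma}.
\]

**Theorem 4** *Let Assumptions 1 and 2 hold, and suppose that \(\Phi(z)\) is not a polynomial. Let \(\liminf C_T>1\) and \(C_T/T\to0\), and put \(\dot\Sigma:=T^{-1}\sum_{t=1}^T\varepsilon_t\varepsilon_t'\). Then, uniformly in \(q\le p\le H_T\),*
\[
IC(p;C_T)=\log\det\dot\Sigma+L_T(p)\{1+o_P(1)\}.
\]

The divisor \(T-p\) matters when \(C_T\) is bounded. Dividing by \(T\) adds \(s\log(1-p/T)\) to the criterion, which in effect lowers \(C_T\) by \(1/s\).

**Corollary 1** *Under the conditions of Theorem 4, let \(\hat p\) minimize \(IC(p;C_T)\) over \(0\le p\le H_T\).*

*(i) In probability, \(\hat p\to\infty\) and \(L_T(\hat p)/\min_{q\le p\le H_T}L_T(p)\to1\).*

*(ii) Let \(\Phi(z)\) be rational, and let \(\rho_0\) be the smallest modulus of its poles. If \(\log C_T=o(\log T)\), as for AIC and BIC, then \(2\hat p\log\rho_0/\log T\to1\) in probability.*

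## 5 Summary and Conclusions

The coefficients of a least squares autoregression keep the accuracy \((\log T/T)^{1/2}\) until the lag length is within a logarithmic factor of the sample size. This holds almost surely, whatever the frequencies and orders of the unit roots.

The exponent 16 comes from crude counting and has not been optimized. Like BW, we assume invertibility and conditional homoskedasticity. Deterministic terms are included as regressors; the alternative of removing them before estimation, which BW consider, is not studied here.

## A Preliminaries

In both appendices we take \(\Sigma=I\). This is achieved by passing to \(\Sigma^{-1/2}y_t\), \(\Sigma^{-1/2}\varepsilon_t\), \(U\Sigma^{1/2}\) and \(c\Sigma^{1/2}\). We write \(\ell:=\log T\), \(\mathbb E_u:=\mathbb E(\cdot|\mathcal F_u)\) and \([X]_r:=(\mathbb E\|X\|^r)^{1/r}\). The positive constants \(C\) and \(\gamma\) may change from line to line, and \(T\) is large.

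We use Theorem 4.1 of Pinelis (1994). It states that for martingale differences \(X_u\) in a separable Hilbert space and \(r\ge2\),
\[
\Big[\sum_uX_u\Big]_r\le C\sqrt r\,\Big[\Big(\sum_u\mathbb E_{u-1}\|X_u\|^2\Big)^{1/2}\Big]_r+Cr\Big[\max_u\|X_u\|\Big]_r\tag{2}
\]
with an absolute constant \(C\). Unless stated otherwise, \(r=\lceil\ell\rceil\).

Two facts are used repeatedly. First, bounds on \([X]_r\) for a family of at most \(T^C\) variables hold, up to a constant factor, for all the variables themselves, almost surely for large \(T\). This follows from Markov's inequality and the Borel-Cantelli lemma. Second, products of coordinates of \(\varepsilon\) taken at distinct times form an orthonormal family. This follows by conditioning successively on the past of the latest time.

**Lemma 1** *Let \(\mathcal U:=\{1-2T,\dots,T\}\). There are numbers \(B=B_T=o((T/\ell)^{1/4})\) and, for each \(T\), adapted vectors \(\tilde\varepsilon_u\), \(u\in\mathcal U\), with the following properties.*

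*(i) Almost surely, \(\tilde\varepsilon_u=\varepsilon_u\) on \(\mathcal U\) for large \(T\).*

*(ii) \(\|\tilde\varepsilon_u\|\le B\) and \(\sum_u\|\tilde\varepsilon_u\|^4\le CT\).*

*(iii) For predictable Hilbert space valued \(X_u\), every coordinate \(i\) and every \(r\ge2\),*
\[
\Big[\sum_u\tilde\varepsilon_{u,i}X_u\Big]_r\le C\sqrt r\,\Big[\Big(\sum_u\|X_u\|^2\Big)^{1/2}\Big]_r+CrB\,T^{1/r}\max_u[X_u]_r .
\]

*(iv) \(T^{-1}\sum_{u\in\mathcal I}(\varepsilon_u\varepsilon_{u-k}'-\mathbb I(k=0)I)=O(Q_T)\), uniformly over \(k\ge0\) and intervals \(\mathcal I\) with \(\mathcal I\cup(\mathcal I-k)\subset\mathcal U\).*

**Proof:** For \(b_k=\epsilon(2^k/k)^{1/4}\) with fixed \(\epsilon>0\), Fubini's theorem and the moment condition give
\[
\sum_k2^kb_k^{-2}\,\mathbb E\|\varepsilon_0\|^2\mathbb I(\|\varepsilon_0\|>b_k)<\infty .
\]
This remains true if \(\epsilon=\epsilon_k\) tends to zero slowly enough. With such a sequence, put \(B=b_k\) for \(2^k\le T<2^{k+1}\). Let \(\pi_u:=\mathbb E_{u-1}\|\varepsilon_u\|^2\mathbb I(\|\varepsilon_u\|>B)\). By Borel-Cantelli, eventually \(\max_{\mathcal U}\|\varepsilon_u\|\le B\) and \(\sum_{\mathcal U}\pi_u\le B^2\).

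Let \(\chi_u\) be the indicator of the predictable event
\[
\sum_{t\le u}\pi_t\le B^2,\qquad\sum_{t\le u}\big(\mathbb E_{t-1}\|\varepsilon_t\|^4+\|\varepsilon_{t-1}\|^4\big)\le7T\,\mathbb E\|\varepsilon_0\|^4,
\]
where \(t\) runs through \(\mathcal U\). By the above and the ergodic theorem, all \(\chi_u\) eventually equal one. Then \(\tilde\varepsilon_u:=\chi_u\varepsilon_u\mathbb I(\|\varepsilon_u\|\le B)\) satisfies (i) and (ii). Moreover,
\[
\mathbb E_{u-1}\tilde\varepsilon_{u,i}^2\le1,\qquad\sum_u\|\mathbb E_{u-1}\tilde\varepsilon_u\|\le\sum_u\chi_u\pi_u/B\le B .\tag{3}
\]
Centering \(\tilde\varepsilon_u\) thus changes the sum in (iii) by at most \(B\max_u\|X_u\|\). Now (2) gives (iii).

For \(k>0\), (ii) and (iii) bound the \(r\)-norm of \(\sum_{\mathcal I}\tilde\varepsilon_u\tilde\varepsilon_{u-k}'\) by \(C\sqrt{\ell T}+C\ell B^2\le C\sqrt{\ell T}\). For \(k=0\), (2) gives the same bound for the sum of \(\tilde\varepsilon_u\tilde\varepsilon_u'-\mathbb E_{u-1}\tilde\varepsilon_u\tilde\varepsilon_u'\). When all \(\chi_u=1\), replacing these conditional expectations by \(I\) costs at most \(B^2\). This proves (iv). □

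**Lemma 2** *Let \(0\le m\le3\ell\) and \(\max(1,2m)\le\nu\le2m+2\). For fixed coordinates \(k_1,\dots,k_\nu\), let*
\[
X=\sum_{u\in\mathcal U^\nu}\alpha(u)\prod_{i=1}^\nu\tilde\varepsilon_{u_i,k_i},
\]
*where \(\alpha\) is nonrandom and \(|\alpha|\le T^{-\nu/2}\). Suppose that \(\alpha(u)=0\) unless \(u_{2i}-u_{2i-1}\in\mathcal D_i\) for \(i=1,\dots,m\), where each \(\mathcal D_i\) consists of at most \(4H_T\) nonzero integers. Then, with \(C\) independent of \(m\) and \(0^0=1\):*

*(i) \([X]_r\le C^{m+1}m^{2m}\ell^{\nu/2-4m}\). In particular, \([X]_r\le(C/\ell)^m\) if \(\nu=2m\).*

*(ii) Suppose also that \(\nu=2m\ge4\), and that \(\alpha(u)=0\) unless \(\sum_{i\le m}(u_{2i}-u_{2i-1})=j\) for a fixed \(j\neq0\). Then \([X]_r\le Q_T(C/\ell)^m\).*

**Proof:** *Step 1: multilinear forms.* Let \(Y=\sum_{x_1<\dots<x_D}\beta(x)\prod_i\tilde\varepsilon_{x_i,k_i}\) have nonrandom coefficients in a Hilbert space. We claim that
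\[
[Y]_r\le(C\sqrt\ell)^D\max_{I\subset\{1,\dots,D\}}(\sqrt\ell B)^{|I|}\max_{x_I}\Big(\sum_{x_{I^c}}\|\beta(x)\|^2\Big)^{1/2}.\tag{4}
\]
Write \(Y=\sum_u\tilde\varepsilon_{u,k_D}X_u\) and apply Lemma 1(iii), noting that \(T^{1/r}\le3\). The family \((X_u)_u\) is a form of degree \(D-1\) with values in a direct sum of Hilbert spaces. By induction it contributes the sets \(I\) that do not contain \(D\). Each single \(X_u\) is also a form of degree \(D-1\), and contributes the sets that contain \(D\). This proves (4).

*Step 2: reduction to counting.* Split \(X\) according to the pattern of equalities and strict inequalities among \(u_1,\dots,u_\nu\). There are at most \(\nu^\nu\le C^{m+1}m^{2m}\) patterns. Fix a pattern on which \(\alpha\) does not vanish identically.

Call each class of equal indices a vertex. Its size is its degree \(d\), and the common value is its position. For \(i\le m\), join the vertices containing \(u_{2i-1}\) and \(u_{2i}\) by an edge. There are no loops, since \(0\notin\mathcal D_i\).

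Apply the Cauchy-Schwarz inequality to the sum over the positions of the vertices with \(d\ge2\). Each such vertex gives a factor
\[
\Big(\sum_u\|\tilde\varepsilon_u\|^{2d}\Big)^{1/2}\le C\sqrt T\,B^{d-2}.
\]
What remains is the norm of a multilinear form in the vertices of degree one, with values in the Euclidean space indexed by the other positions. We apply (4) to this form.

Put \(\theta:=Q_T^{1/2}\), so that \(\sqrt\ell B/\sqrt T\le\theta\). Assign a share \(T^{-d/2}\) of the factor \(T^{-\nu/2}\) to each vertex. The pattern then contributes at most
\[
C^{m+1}\ell^{\nu/2}\max_I\Xi_I,\qquad\Xi_I:=\theta^{e}\big(\mathcal N/T^{V}\big)^{1/2},\qquad e:=|I|+\sum_{\text{vertices}}(d-2)_+ .\tag{5}
\]
Here \(I\) is a set of vertices of degree one, and \(V\) is the number of vertices outside \(I\). The number \(\mathcal N\) counts their placements with \(\alpha\ne0\), maximized over the positions of the vertices in \(I\).

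*Step 3: proof of (i).* Call a vertex regular if it lies outside \(I\) and has degree at most two. The degrees of the other vertices add up to at most \(3e\). Hence at least \(m-3e\) edges join two regular vertices. These edges form paths and cycles of length at least two, so they contain a forest with \(F\ge(m-3e)/2\) edges.

Placing the vertices along this forest gives \(\mathcal N\le(3T)^{V-F}(4H_T)^F\). Therefore
\[
\Xi_I\le C^{m+1}\theta^e\ell^{-8F}\le C^{m+1}(\theta\ell^{12})^e\ell^{-4m}.\tag{6}
\]
Since \(\theta\ell^{12}\le1\), summing over the patterns proves (i).

*Step 4: proof of (ii).* The constraint is a linear equation in the positions. The coefficient of a vertex is the number of its indices \(u_i\) with \(i\) even, minus the number with \(i\) odd. Call a vertex unbalanced if its coefficient is nonzero. The coefficients add up to zero and \(j\neq0\), so at least two vertices are unbalanced.

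Suppose first that \(m=2\) and the graph is a double edge. The constraint fixes the distance between the two vertices. By Lemma 1(ii), the contribution is at most \(T^{-2}\sum_u\|\tilde\varepsilon_u\|^4\le C/T\), which suffices. For all other patterns we show that
\[
\Xi_I\le C^mQ_T\,\ell^{-8\max(1,\,m/2-1)}.\tag{7}
\]

(a) If \(e\ge3\), this follows from (6), because \(\theta^2=Q_T\) and \(\theta\ell^{36}\le1\).

(b) Let \(e\in\{1,2\}\), and suppose that some unbalanced vertex lies outside \(I\). Its position is determined by the others. Deleting it removes at most two edges between regular vertices. The count of Step 3 now gives \(\Xi_I\le C^mT^{-1/2}(\theta\ell^{12})^e\ell^{8-4m}\), which implies (7).

In the remaining cases either \(e=0\), or \(e=|I|=2\) and all unbalanced vertices lie in \(I\). All degrees are then at most two. As the double edge has been excluded, a spanning forest of the whole graph has \(F\ge\max(2,m/2)\) edges.

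(c) Let \(e=0\). The constraint is a nontrivial linear equation in the \(F\) differences along the forest. Thus \(\mathcal N\le(3T)^{V-F}(4H_T)^{F-1}\), and \(\Xi_I\le C^mT^{-1/2}\ell^{-8(F-1)}\).

(d) In the last case, note that every vertex of degree one is unbalanced. The two vertices of \(I\) are therefore the two ends of a path. Delete one edge of this path from the forest and use the vertices of \(I\) as roots. Then \(\mathcal N\le(3T)^{V-F+1}(4H_T)^{F-1}\), and \(\Xi_I\le C^m\theta^2\ell^{-8(F-1)}\).

This proves (7). Summing (5) over these patterns gives
\[
C^mm^{2m}\ell^{\,m-8\max(1,\,m/2-1)}Q_T .
\]
For \(m\le4\) this is at most \(CQ_T\ell^{-m}\). For \(m>4\), the bound \(m^{2m}\le m^8(3\ell)^{2m-8}\) gives \(Q_T(C/\ell)^m\). □

For the next lemma, represent a variable \(\sum_{k\ge0}g_k'\varepsilon_{t-k}\) by the column \(g=(g_0',g_1',\dots)'\). A random vector is represented by one column per component. Let \(e_0\), \(f\) and \(W\) represent \(\varepsilon_t\), \(u_{t,p}\) and \(V_{t,p}\), and put \(\Delta:=f-e_0\). Then \(\Gamma_p=W'W\) and \(\Sigma_p=I+\Delta'\Delta\).

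Let \(K:=W\Gamma_p^{-1}W'\) be the projection onto the regressors. Let \(P\) and \(\bar P\) be the coordinate projections onto the lags \(1,\dots,p\) and \(1,\dots,2H_T\). Finally, let \(A\) rewrite a variable in terms of \(v\), using \(\varepsilon_t=a(L)v_t\), and return the coefficients of \(V_{t,p}\).

The maps \(A\) and \(W\) are restrictions of convolutions with summable sequences. They and their transposes are thus bounded for \(\|\cdot\|_1\), \(\|\cdot\|\) and \(\|\cdot\|_\infty\), uniformly in \(p\). Since \(AW=I\), the eigenvalues of \(\Gamma_p\) lie in \([\gamma,C]\).

**Lemma 3** *Uniformly in \(q\le p\le H_T\),*
\[
\|K-P\|_1\le C,\qquad\|\Delta\|_1\le C/p,\qquad\|(I-\bar P)\Delta\|_1\le C/H_T .
\]
*In particular, \(K\) is bounded for \(\|\cdot\|_1\) and \(\|\cdot\|_\infty\), and \(\|Kg\|\le C\sqrt p\,\|g\|_\infty\).*

**Proof:** Let \(e\) be a coordinate vector at lag \(k\). If \(k=0\), then \((K-P)e=0\).

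Let \(1\le k\le p\), and expand \(\varepsilon_{t-k}=\sum_ja_jv_{t-k-j}\). The terms with \(k+j\le p-q\) are regressors. Hence \((K-P)e=-(I-K)g_e\) with \(\|g_e\|_1\le C\sum_{j>p-q-k}\|a_j\|\).

Let \(k>p\). Since \(K=KA'W'\), we have \((K-P)e=Kg_e\) with \(g_e=A'W'e\), and \(\|g_e\|_1\le C\sum_{j\ge k-p}\|c_j\|\).

The summability of \(j\|a_j\|\) and \(j\|c_j\|\) gives \(\sum_e\|g_e\|_1\le C\). As \(K\) is an orthogonal projection, \(\sum_e\|(K-P)e\|\le C\). By symmetry, \(\|(K-P)g\|_1\le C\|g\|\) for all \(g\), so \(K\) is bounded for \(\|\cdot\|_1\). Using this in the two formulas for \((K-P)e\) yields \(\|K-P\|_1\le C\).

Next, \(\Delta=-(I-K)g\), where \(g\) represents \(\sum_{j>p-q}a_jv_{t-j}\). This gives the second bound. Finally, \(\Theta_p'=-Af\) has \(\|\Theta_p\|_1\le C\). The entries of \(f\) beyond lag \(2H_T\) therefore add up in absolute value to at most \(C\sum_{j>H_T}\|c_j\|\). □

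Put \(G(z)c(z)=\sum_j\bar c_jz^j\) and \(\psi_k:=\sum_{j\le k}J^{k-j}\bar c_j\). Let \(z_t^0\) be \(z_t\) with \(x_{t-1}\) replaced by \(\sum_{k=0}^{t-2}\psi_k\varepsilon_{t-1-k}\).

**Lemma 4** *We have \(\max_{k\le T}\|D_T\psi_k\|\le C\) and \(\max_{1\le t\le T}\|z_t-z_t^0\|=O(T^{-1/2})\). Uniformly in \(p\le H_T\),*
\[
\langle z_t,z_t\rangle=O(\ell),\qquad\langle z_t,z_t\rangle^{-1}=O(\ell),\qquad\langle z_t,z_t\rangle^{-1}=O_P(1).
\]

**Proof:** The matrix \(J_T:=D_TJD_T^{-1}=\Lambda+N/T\) satisfies \(\|J_T^k\|\le C\) for \(|k|\le T\). This gives the first bound. The second follows because \(x_0\) and \(\sum_{i\ge1}\sum_{j\ge i}\|\bar c_j\varepsilon_{i-j}\|\) are almost surely finite.

*Step 1: a variance bound.* By dominated convergence, \(D_T\psi_k=J_T^k(\kappa+o(1))\) as \(k\to\infty\) with \(k\le T\). Here \(\kappa:=\sum_j\Lambda^{-j}D_\infty\bar c_j\) and \(D_\infty:=\lim D_T\). Cross terms between different eigenvalues average out. Hence \(T^{-1}\sum_{k<T}D_T\psi_k\psi_k'D_T\) converges to a block diagonal matrix. The block belonging to the eigenvalue \(\lambda\) is
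\[
\int_0^1\exp(uN_\lambda/\lambda)\,\kappa_\lambda\kappa_\lambda'\,\exp(uN_\lambda/\lambda)'\,du .
\]
If it were singular, some row vector \(b_0\ne0\) would satisfy \(b_0N_\lambda^j\kappa_\lambda=0\) for all \(j\). The last nonzero vector among the \(b_0N_\lambda^j\) defines a left eigenvector \(b\) of \(J\), with \(bD_\infty=b\). Then \(0=b\kappa=bG(1/\lambda)c(1/\lambda)\), contradicting Theorem 1(iii). The limit is therefore positive definite.

Let \(M\le\ell\) be a positive integer and \(\tau:=\lfloor T/(2M)\rfloor\). Applying the result with \(\tau\) in place of \(T\) gives, for all \(b_1\in\mathbb C^n\),
\[
\sigma^2:=T^{-1}\sum_{k<\tau}\|b_1'D_T\psi_k\|^2\ge\gamma M^{-2n}\|b_1\|^2 .\tag{8}
\]

*Step 2: a fixed direction.* For \(\varrho\ge1\), let \(\mathcal G\) be the event that
\[
T^{-1}\sum_{t=1}^T\|z_t^0\|^2\le\varrho,\qquad\max_{t\le T}\mathbb E_t\sum_{u=1}^T\|\varepsilon_u\|^4\le T^{3/2}.
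\]
Inequality (2) gives \(\mathbb E\|z_t^0\|^4\le C\). By the inequalities of Markov and Doob, \(\mathbb P(\mathcal G^c)\le C\varrho^{-2}+CT^{-1/2}\).

Let \(b=(b_1',b_2')'\) be a unit vector, partitioned like \(z_t\), and put \(\mathcal Q(b):=T^{-1}\sum_{T/2<t\le T}|b'z_t^0|^2\). The corresponding Gram matrix of \(d_{t,T}\) has a positive definite limit. Hence \(\mathcal Q(b)\ge\gamma\) on \(\mathcal G\) whenever \(\|b_1\|^2\le\gamma/\varrho\), for small \(\gamma\).

Now let \(\|b_1\|^2>\gamma/\varrho\) and \(t>T/2\), and assume \(M\ge2\). Given \(\mathcal F_{t-\tau-1}\), the variable \(b'z_t^0\) has variance \(\sigma^2\). Suppose that the conditional expectation in the definition of \(\mathcal G\) is at most \(T^{3/2}\) at time \(t-\tau-1\). By (2) and (8), the conditional fourth central moment is then at most
\[
C\sigma^4+CT^{-1/2}\|b_1\|^4\le C\sigma^4 .
\]
The Paley-Zygmund inequality shows that \(|b'z_t^0|^2\ge\sigma^2/2\) with conditional probability at least \(\gamma\). Call this event a success.

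The interval \((T/2,T]\) contains \(\tau\) disjoint arithmetic progressions of length \(M\) and step \(\tau\). For each of them, the probability that \(\mathcal G\) occurs and the progression has no success is at most \((1-\gamma)^M\). By Markov's inequality, at least half of the progressions have a success on \(\mathcal G\), outside an event of probability \(2(1-\gamma)^M\). In that case
\[
\mathcal Q(b)\ge\frac{\tau\sigma^2}{4T}\ge\gamma M^{-2n-1}\varrho^{-1}.
\]

*Step 3: all directions.* On \(\mathcal G\), the function \(\mathcal Q\) is \(2\varrho\)-Lipschitz on the unit sphere. A net with at most \((CM\varrho)^C\) points gives
\[
\mathbb P\Big(\min_b\mathcal Q(b)<\gamma M^{-2n-1}\varrho^{-1}\Big)\le C\varrho^{-2}+CT^{-1/2}+(CM\varrho)^C(1-\gamma)^M .
\]
Taking \(\varrho=M\) fixed and large proves the bound in probability.

For \(\varrho=\ell^{2/3}\) and \(M=\lceil(\log\ell)^2\rceil\), the right side is summable over \(T=2^k\). If \(2^k\le T<2^{k+1}\), the sample \((p,T]\) contains \((2^{k-1},2^k]\) and is contained in \([1,2^{k+1}]\). The normalizations at these sample sizes differ by bounded factors. The almost sure bounds follow. □

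## B Proofs of the Theorems

All bounds are uniform in \(q\le p\le H_T\) unless stated otherwise. Let \(\hat u_t:=U_0^{-1}v_t-\hat\Theta_pV_{t,p}\).

### B.1 Proof of Theorem 2

*Step 1: finite filters.* Replace \(c(z)\) by \(\sum_{j\le T}c_jz^j\) in the definition of \(v_t\), leaving \(z_t\) unchanged. Inversion is continuous for the norm \(\sum_j(1+j)\|c_j\|\), so the constants of Lemma 3 remain uniform.

The matrices \(\Gamma_p\), \(\Theta_p\) and \(\Sigma_p\) change by \(o(1/T)\). By Minkowski's inequality and the ergodic theorem, the root mean square change of \(v_t\) over \(1\le t\le T\) is
\[
O\Big(\sum_{j>T}\|c_j\|(j/T)^{1/2}\Big)=o(1/T).
\]
That of \(V_{t,p}\) is \(o(\sqrt p/T)\). By (11) below, the eigenvalues of \(\langle V_{t,p},V_{t,p}\rangle\) lie in \([\gamma,C]\) after the replacement. Hence \(\hat\Theta_p\), \(S_p\), \(\langle V_{t,p},V_{t,p}\rangle\) and \(\langle\hat u_t,\hat u_t\rangle\) change by \(o(\sqrt p/T)\) in spectral norm. By Lemma 4, \(\langle z_t,V_{t,p}\rangle\) and \(\langle z_t,\hat u_t\rangle\) change by \(o(\sqrt{\ell p}/T)=o(\ell^{-7}T^{-1/2})\).

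These changes are negligible in Theorems 2 to 4, so we keep the replacement through Section B.3. Only the lags \(0,\dots,2T\) of \(\varepsilon_t\) now occur.

*Step 2: powers of the covariance error.* Let \(E\) have the blocks \(\langle\varepsilon_{t-j},\varepsilon_{t-k}\rangle-\mathbb I(j=k)I\), for \(0\le j,k\le2T\). Let \(E^\circ\) be \(E\) with its diagonal blocks set to zero. Lemmas 1(iv) and 3 give
\[
\|E\|_\infty+\|E-E^\circ\|=O(Q_T),\qquad\|KEg\|+\|PEg\|=O(\sqrt p\,Q_T)\|g\|_1 .\tag{9}
\]
Note that \(\sqrt p\,Q_T\le\ell^{-7}\).

For \(m\ge2\), the block of \(E^\circ(PE^\circ)^{m-1}\) at the lags \((j_0,j_m)\) is
\[
(T-p)^{-m}\sum_{j_1,\dots,j_{m-1}=1}^p\ \sum_{t_1,\dots,t_m=p+1}^T\ \prod_{i=1}^m\mathbb I(j_{i-1}\ne j_i)\,\varepsilon_{t_i-j_{i-1}}\varepsilon_{t_i-j_i}' .
\]
Put \(u_{2i-1}=t_i-j_{i-1}\) and \(u_{2i}=t_i-j_i\). These indices determine all \(j_i\) and \(t_i\), and they satisfy
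\[
\sum_{i=1}^m(u_{2i}-u_{2i-1})=j_0-j_m .
\]
By Lemma 1(i), each entry of the block is eventually a sum of \(s^{m-1}\) polynomials as in Lemma 2, times a factor of at most \(2^m\). By Lemma 2(ii), almost surely for large \(T\),
\[
\text{the entries of }E^\circ(PE^\circ)^{m-1}e_0\text{ at nonzero lags are at most }Q_T(C/\ell)^m\text{ in modulus},\qquad2\le m\le3\ell .\tag{10}
\]

Let \(m_T:=2\lceil\ell\rceil\). In the same way, Lemma 2(i) gives \(\operatorname{tr}(\bar PE^\circ\bar P)^{m_T}\le T(C/\ell)^{m_T}\). Taking the \(m_T\)-th root and using (9) and Lemma 3, we obtain
\[
\|\bar PE\bar P\|=O(1/\ell),\qquad\|KEK\|=O(1/\ell).\tag{11}
\]

*Step 3: an approximate solution.* Put \(\delta:=W(\hat\Theta_p-\Theta_p)'\). Since \(W'f=0\), the normal equations read
\[
(I+KEK)\delta=KEf .
\]
Let \(w\) be \(\sum_{m=1}^{m_T}(-1)^{m-1}E^\circ(PE^\circ)^{m-1}e_0\) with its block at lag zero set to zero. By (9) and (10),
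\[
\|w-E^\circ e_0\|_\infty=O(Q_T/\ell^2),\qquad\|w\|_\infty=O(Q_T),\qquad\|K(w-Ee_0+E^\circ Pw)\|=O(1/T).\tag{12}
\]
The last expression consists only of the term \(m=m_T+1\) of the series. For \(\delta^*:=Kw+KE\Delta\) it follows that
\[
(I+KEK)\delta^*-KEf=KE(K-P)w+K(E-E^\circ)Pw+KEKE\Delta+O(1/T).
\]
By (9) and Lemma 3, the first two terms on the right have norm \(O(\sqrt p\,Q_T^2)\). Also \(\|KE\Delta\|=O(Q_T/\sqrt p)\), so the third has norm \(O(Q_T/\ell)\). By (11),
\[
\|\delta-Kw-KE\Delta\|=O(Q_T/\ell).\tag{13}
\]

Together with (12), this gives \(\|\delta-KEf\|_\infty=O(Q_T/\ell)\). Moreover, \(\|KEf\|_\infty=O(Q_T)\). Applying \(A\) completes the proof, since \(A\delta=(\hat\Theta_p-\Theta_p)'\) and \(AKEf=S_p'\). □

### B.2 Proof of Theorem 3

**Proof of (i):** Let \(h\) stack the blocks \(\langle\varepsilon_{t-k},z_t^0\rangle\), \(0\le k\le2T\), so that \(\langle z_t^0,\hat u_t\rangle=h'(f-\delta)\).

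Expand \(h'(PE^\circ)^me_0\) as in Section B.1. The factor \(h'\) adds two innovations for a stochastic component of \(z_t^0\), and one for a deterministic component. The time indices of the innovations again determine all summation indices. By Lemma 4, the coefficients are at most \(C^{m+1}T^{-1/2}T^{-\nu/2}\), where \(\nu\le2m+2\) is the number of innovations. Lemma 2(i) gives, almost surely for large \(T\),
\[
\|h\|_\infty\le C\ell T^{-1/2},\qquad\|h'(PE^\circ)^me_0\|\le\ell T^{-1/2}(Cm^2/\ell^3)^m,\quad1\le m\le m_T .
\]
Thus \(\|Kh\|=O(\ell^{-7})\) and \(h'Pw=O(\ell^{-1}T^{-1/2})\).

Decompose \(\delta=Pw+(K-P)w+(\delta-Kw)\). The second summand has \(\|\cdot\|_1\)-norm \(O(Q_T)\). The third lies in the range of \(K\) and has norm \(O(Q_T)\) by (13). Therefore
\[
h'\delta=o(T^{-1/2}).\tag{14}
\]
Since \(z_t-z_t^0=O(T^{-1/2})\), we conclude that \(\langle z_t,\hat u_t\rangle=O(\ell T^{-1/2})\) and \(\|\langle z_t,V_{t,p}\rangle\|=O(\ell^{-7})\).

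Let \(\Pi:=\langle z_t,V_{t,p}\rangle\langle V_{t,p},V_{t,p}\rangle^{-1}\). By the partitioned regression formula, the coefficient of \(V_{t,p}\) in the full regression is \(\hat\Theta_p-\hat\beta_p\Pi\), and
\[
\hat\beta_p=\langle\hat u_t,z_t\rangle\big\{\langle z_t,z_t\rangle+O(\ell^{-14})\big\}^{-1},\qquad\hat\Sigma_p=\langle\hat u_t,\hat u_t\rangle-\hat\beta_p\langle z_t,\hat u_t\rangle .\tag{15}
\]
Lemma 4 yields \(\hat\beta_p=O(\ell^2T^{-1/2})\), and hence \(\|\hat\beta_p\Pi\|=O(\ell^{-5}T^{-1/2})\). With \(\hat\beta_{p,x}\) denoting the first \(n\) columns of \(\hat\beta_p\),
\[
\hat\Phi_p(z)-\Phi_p(z)=-(\hat\Theta_p-\Theta_p-\hat\beta_p\Pi)(z)\,U(z)-T^{-1/2}z\,\hat\beta_{p,x}D_TR(z).\tag{16}
\]
The last term is \(O(\ell^2/T)\). Theorem 2 now proves (i).

**Proof of (ii):** By (16), the coefficients of \(\hat\Phi_p-\Phi_p\) are, up to \(o(Q_T)\), those of \(-\sum_k\delta_k'z^k\,\Phi(z)\), where \(\delta_k\) is the block of \(\delta\) at lag \(k\). Every entry of \(E\) has second moment at most \(C/T\). Lemma 3 therefore gives \(\|(K-P)Ee_0\|_1=O_P(T^{-1/2})\). Also \(\|KE\Delta\|_\infty=o(Q_T)\). Hence, uniformly in \(j\le p\),
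\[
\hat\Phi_{p,j}-\Phi_{p,j}=-\sum_{i<j}\langle\varepsilon_t,\varepsilon_{t-j+i}\rangle\Phi_i+o_P(Q_T).
\]
Dropping the terms with \(i>i_0\) costs at most \(CQ_T\sum_{i>i_0}\|\Phi_i\|\). For the finitely many \(j\le i_0\), the sum is \(O_P(T^{-1/2})\). Since \(\log p\ge\gamma\ell\), we may fix \(i_0\) and let it tend to infinity at the end.

Assume \(\|\alpha_1\|=1\) and \(\alpha_2\ne0\). Let \(\eta_u\) be \(\sum_{i\le i_0}\varepsilon_{u+i}'\Phi_i\alpha_2\), scaled to unit variance, and put \(T':=T-p\). It remains to prove that, in probability,
\[
\max_{i_0<j\le p}\frac{|M_j|}{(2T'\log p)^{1/2}}\to1,\qquad M_j:=\sum_{t=p+1}^T\alpha_1'\varepsilon_t\,\eta_{t-j}.\tag{17}
\]

Replace \(\varepsilon\) by \(\tilde\varepsilon\) and center the factor \(\alpha_1'\tilde\varepsilon_t\). By (3), this eventually changes \(M_j\) by at most \(CB^2=o(\sqrt T)\). The increments are now bounded by \(CB^2\), and their conditional third absolute moments add up to at most \(CBT\). When \(\chi_t=1\), the conditional variance of \(\alpha_1'\tilde\varepsilon_t\) lies in \([1-2\pi_t,1]\).

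Consider pairs with \(j=k\) or \(|j-k|>i_0\). By Lemma 1(iv), eventually the predictable covariation of \(M_j\) and \(M_k\) up to any time \(t\) differs from \((t-p)\mathbb I(j=k)\) by at most
\[
\ell\sqrt T+CB^4=o(T/\ell).
\]
From the first time at which one of these bounds would fail, replace all increments by independent random signs on an enlarged probability space. This time is predictable, and the replacement occurs with probability tending to zero. The bounds now hold surely.

Expand the conditional cumulant generating functions to second order. For \(|\lambda_1|,|\lambda_2|\le CQ_T\), the remainders add up to at most \(CQ_T^3BT\to0\). Since the exponential martingale has mean one,
\[
\mathbb E\exp(\lambda_1M_j+\lambda_2M_k)=\exp\{(\lambda_1^2+\lambda_2^2)T'/2\}(1+o(1)),\tag{18}
\]
uniformly in \(|j-k|>i_0\). Chernoff's inequality and a union bound give the upper bound in (17).

For the lower bound we use the truncated second moment method. Fix \(0<\epsilon<1/2\), define \(\lambda>0\) by \(\lambda^2T'=2(1-2\epsilon)\log p\), and put
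\[
Z_j:=\exp(\lambda M_j-\lambda^2T'/2)\,\mathbb I(|M_j-\lambda T'|\le\epsilon\lambda T').
\]
By (18) and Chernoff's inequality, \(\mathbb EZ_j\to1\). Also \(\mathbb EZ_jZ_k\le1+o(1)\) for \(|j-k|>i_0\), and \(Z_j\le p^{1-4\epsilon^2}\). The average of the \(Z_j\) over the multiples \(j\le p\) of \(i_0+1\) thus tends to one in mean square. With probability tending to one, some \(M_j\) is therefore at least \((1-\epsilon)\lambda T'\). Letting \(\epsilon\to0\) proves (17).

**Proof of (iii):** Doob's inequality and Lemma 4 give \(\max_p\|\langle z_t,\varepsilon_t\rangle\|=O_P(T^{-1/2})\). Further,
\[
\langle z_t,\hat u_t-\varepsilon_t\rangle=h'\Delta-h'\delta+\langle z_t-z_t^0,\hat u_t-\varepsilon_t\rangle .
\]
The last term is \(O(T^{-1/2})(\|\Delta\|_1+\|\delta\|)=T^{-1/2}\{O(1/p)+o(1)\}\). The middle term is covered by (14).

Each entry of \(h\) has second moment at most \(C/T\). This follows from orthonormality for the terms with distinct times, and from Minkowski's inequality for those with equal times. Hence, for every \(p_0\),
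\[
\mathbb E\max_{p_0\le p\le H_T}\|h'\Delta\|^2\le\frac CT\sum_{p\ge p_0}p^{-2}.
\]
Now (15) and Lemma 4 prove (iii). Taking \(p_0=q\) also shows that, uniformly in \(q\le p\le H_T\),
\[
\hat\Sigma_p=\langle\hat u_t,\hat u_t\rangle+O_P(1/T).\tag{19}
\]
□

### B.3 Proof of Theorem 4

The variance of a linear filter of \(v_t\) is comparable to the sum of its squared coefficients. For the original process this gives
\[
\gamma\sum_{j>p}\|a_j\|^2\le\operatorname{tr}(\Sigma_p-I)\le C\sum_{j>p-q}\|a_j\|^2 .\tag{20}
\]
Put \(\mu_p:=p+T\operatorname{tr}\Delta'\Delta\) and \(\mu_*:=\min_p\mu_p\). As \(a(z)\) is not a polynomial, (20) shows that \(\mu_*\to\infty\). Since \(\mu_p\ge\max(p,\mu_*)\),
\[
\sum_p\mu_p^{-2}\le\sum_p(p\mu_p)^{-1}\to0 .\tag{21}
\]
Call a term negligible if it is \(o_P(\mu_p/T)\) uniformly in \(p\). By (19), up to a negligible term,
\[
\hat\Sigma_p=\langle\varepsilon_t,\varepsilon_t\rangle+\Delta'\Delta+e_0'E\Delta+\Delta'Ee_0+\Delta'E\Delta-\delta'(I+E)\delta .
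\]

*Step 1: the terms without \(\delta\).* The difference \(\langle\varepsilon_t,\varepsilon_t\rangle-\dot\Sigma\) equals \(-(T-p)^{-1}\sum_{t=1}^p(\varepsilon_t\varepsilon_t'-\dot\Sigma)\). It is negligible by the ergodic theorem. By (9), (11) and Lemma 3, the term \(\Delta'E\Delta=O(\|\Delta\|^2/\ell+Q_T/H_T)\) is also negligible.

Let \(g\) be nonrandom and vanish at lag zero. By (2), the variable it represents has \([\,\cdot\,]_4\le C\|g\|\). In \(e_0'Eg\), replace the leading factor \(\varepsilon_t\) by \(\tilde\varepsilon_t\), which eventually changes nothing. Lemma 1(iii) with \(r=4\) then gives
\[
[e_0'Eg]_4\le CT^{-1/2}\|g\| .\tag{22}
\]
Hence \(\mathbb P(\|e_0'E\Delta\|>\epsilon\mu_p/T)\le C\epsilon^{-4}\mu_p^{-2}\). By (21), \(e_0'E\Delta\) is negligible.

*Step 2: approximation of \(\delta\).* By (12) and (13),
\[
\|\delta-PEe_0\|\le\|(K-P)Ee_0\|+\|KE\Delta\|+o((p/T)^{1/2}).
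\]
By (22) and Lemma 3, the first term has fourth moment at most \(C/T^2\). The second has second moment at most \(Cp\|\Delta\|_1^2/T\le C/(pT)\). Markov's inequality and (21) give \(\|\delta-PEe_0\|=o_P((\mu_p/T)^{1/2})\), uniformly in \(p\).

*Step 3: the sum of squared autocovariances.* Put \(\Omega_p:=(PEe_0)'PEe_0\). We show that \(\operatorname{tr}\Omega_p-ps^2/T\) is negligible.

Fix coordinates \(i,j\) and put \(\xi_k(t):=\sum_{u=1}^t\varepsilon_{u,i}\varepsilon_{u-k,j}\). Their contribution to \(\operatorname{tr}\Omega_p\) is \((T-p)^{-2}\sum_{k\le p}\{\xi_k(T)-\xi_k(p)\}^2\). Doob's inequality on dyadic blocks gives
\[
\mathbb E\max_{p\le H_T}\frac1p\sum_{k\le p}\xi_k(p)^2\le CH_T=o(T),
\]
so the terms \(\xi_k(p)\) may be ignored. Next,
\[
\xi_k(T)^2=\sum_{t=1}^T\varepsilon_{t,i}^2\varepsilon_{t-k,j}^2+2\sum_{t=k+1}^T\varepsilon_{t,i}\varepsilon_{t-k,j}\varepsilon_{t-k,i}\varepsilon_{t-2k,j}+Y_k,
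\]
where \(Y_k\) collects the products with four distinct times.

In the two displayed sums, substitute \(\tilde\varepsilon\) and center the factor dated \(t\). The resulting martingales have increments bounded by \(CB^4\) and predictable variation at most \(CB^2T\). By (2), they are \(O(B\sqrt{\ell T}+\ell B^4)=o(T)\), uniformly in \(k\le T\). The compensators are \(\sum_t\varepsilon_{t-k,j}^2+O(B^4)\) and \(O(B^4)\). Thus \(\xi_k(T)^2=T+Y_k+o(T)\), uniformly in \(k\).

Each monomial occurs a bounded number of times in \(\sum_{k\le p}Y_k\). Orthonormality therefore gives \(\mathbb E(\sum_{k\le p}Y_k)^2\le CpT^2\). Apply Chebyshev's inequality when \(p\) is a perfect square, and use the monotonicity of \(\sum_{k\le p}\xi_k(T)^2\) in between. For every \(\epsilon>0\) we obtain
\[
\lim_{p_0\to\infty}\limsup_{T\to\infty}\mathbb P\Big(\max_{p_0\le p\le H_T}\Big|\frac1{pT}\sum_{k\le p}\xi_k(T)^2-1\Big|>\epsilon\Big)=0 .
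\]
For \(p<p_0\), we have \(\operatorname{tr}\Omega_p=O_P(1/T)\), which is negligible. This proves the claim.

*Step 4: conclusion.* Steps 1 to 3 and (11) give
\[
\hat\Sigma_p=\dot\Sigma+\Delta'\Delta-\Omega_p+o_P(\mu_p/T).
\]
Here \(\dot\Sigma\to I\), \(\Delta\) is bounded, and \(\Omega_p\ge0\) tends to zero uniformly by (9). Expanding the logarithm yields
\[
\log\det\hat\Sigma_p=\log\det\dot\Sigma+\log\det\Sigma_p-ps^2/T+o_P(\mu_p/T).
\]
Since \(L_T(p)\ge\gamma\mu_p/T\), the theorem follows. □

### B.4 Proof of Corollary 1

**Proof of (i):** For \(p<q\) we have \((T-p)\hat\Sigma_p\ge(T-q)\hat\Sigma_q\). Moreover, \(\hat\Sigma_q\to\Sigma_q\) in probability, and \(\det\Sigma_q>\det\Sigma\). As \(\min_pL_T(p)\to0\), these orders are selected with probability tending to zero. Theorem 4 now gives the convergence of the ratio. For each fixed \(p\), \(L_T(p)\) is bounded away from zero, so \(\hat p\to\infty\).

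**Proof of (ii):** The functions \(a\) and \(\Phi\) have the same poles. Take a minimal realization \(a_j=A_1A_0^{j-1}A_2\), \(j\ge1\), so that \(A_0\) has spectral radius \(1/\rho_0\). By observability and controllability, \(\sum_{j>p}\|a_j\|^2\) is comparable to \(\|A_0^p\|^2\). Hence (20) gives
\[
\log(\det\Sigma_p/\det\Sigma)=\rho_0^{-2p(1+o(1))}\qquad\text{as }p\to\infty .
\]

Put \(p^*:=\log T/(2\log\rho_0)\) and \(L^*:=p^*s^2(C_T-1)/T\). Evaluating \(L_T\) slightly above \(p^*\) shows that \(\min_pL_T(p)\le L^*(1+o(1))\). For \(p\ge(1+\epsilon)p^*\) we have \(L_T(p)\ge(1+\epsilon)L^*\). For \(p\le(1-\epsilon)p^*\) we have \(L_T(p)\ge T^{-1+\epsilon/2}\), which is of larger order than \(L^*\). By (i), both ranges are selected with probability tending to zero. □
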